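# Online Prediction with Privacy by a Single Spin of the Wheel

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakuma and Arai (2010) state that a learner can predict from expert advice with regret $\sqrt{2T\ln N}+O(1)$ while the experts keep their predictions and losses secret. We give a short and complete proof. The experts fill a list with encrypted predictions by a deterministic rule and rotate it at random, and the learner decrypts one entry. The sampling analysis is a count of list entries, and privacy follows from one application of semantic security. We obtain their regret inequality for all parameter values and remove the additive constant. We also prove the inequality for the strategy that they analyze.

## 1. Introduction

In prediction with expert advice, a learner follows one of $N$ experts at each of $T$ time steps and tries to lose little more than the best of them. Exponential weighting achieves this by favoring experts with small past losses. Sometimes, however, only the expert itself may see those losses.

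**Pooled forecasts.** Several banks forecast whether a market will fall. A regulator wants forecasts nearly as good as those of the best bank, but no bank will disclose its forecasts or its track record. Can the regulator receive one good forecast each day and nothing more?

Sakuma and Arai (2010) answer this question with *secure exponential weighting*. Their main result has two parts: the scheme is private (their Theorem 1), and it has essentially the regret of exponential weighting (their Theorem 2). This paper gives a simpler proof of that result.

### 1.1. Related Work

Exponential weighting is due to Vovk (1990) and Littlestone and Warmuth (1994). We use the standard potential argument in the form of Freund and Schapire (1997), and reproduce it in full.

Sakuma and Arai reduce private prediction to private weighted sampling, which they call *oblivious roulette*. We keep this reduction. They implement the roulette by rejection sampling, using either general secure function evaluation (Yao, 1986) or homomorphic equality tests. We know of no later proof of their theorems. Choi et al. (2022) study secure weighted sampling with low communication. Differentially private prediction (Asi et al., 2023) addresses the separate question of what the outputs themselves reveal.

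Our ingredients have earlier sources. The rounding is that of Jefferson–D'Hondt apportionment (Balinski & Young, 1982). Tonkikh and Freitas (2023) use similar rounding to turn public weights into tickets in distributed protocols. Dodis et al. (2000) sample from a re-randomized encrypted list, and den Boer (1989) hides positions by a random rotation. Passing a table of ciphertexts from party to party appears in Halevi et al. (2011) and Gordon et al. (2013).

### 1.2. Our Contribution

Our observation is that a list of fixed length, which discards its oldest entries, normalizes the weights without anybody computing their sum. This makes rejection sampling unnecessary, along with the analysis that supports it (Table 1).

*Table 1.* The two arguments.

| | Sakuma and Arai (homomorphic version) | This paper |
|---|---|---|
| Encrypted computation | masked equality tests and a shuffle | moving and refreshing entries |
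| Number of rounds | random, depends on the secrets | fixed |
| Sampling analysis | true and false matches, geometric series | counting |
| Privacy proof | omitted | one reduction |
| Regret | $\sqrt{2T\ln N}+O(1)$, if the sampling error is at most $1/T$ | $\sqrt{2T\ln N}$ |

We keep their model and their cryptographic assumption, but we replace their roulette. Some change is unavoidable, because the roulette as printed leaks information. Ours runs in polynomial time, but it is designed for a short proof and not for speed. Section 6 explains both points.

## 2. Preliminaries

There are $N\ge2$ experts and an outcome space $\mathcal Y=\{1,\dots,Y\}$. At time $t$, expert $i$ predicts $y_{i,t}\in\mathcal Y$. The learner's algorithm $\mathsf H$ outputs $y_{j,t}$, where $j$ is drawn from a probability vector $\boldsymbol q_t$, its *strategy*. The outcome is then announced, and expert $i$ suffers a loss $\ell_{i,t}\in[0,1]$. Write

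$$
L_i=\sum_{t=1}^T\ell_{i,t},\qquad L_*=\min_i L_i,\qquad \bar L=\frac1N\sum_{i=1}^N L_i .
$$

The loss and the regret of $\mathsf H$ are

$$
L_{\mathsf H}=\sum_{t=1}^T\sum_{i=1}^N q_{i,t}\ell_{i,t},\qquad R_{\mathsf H}=L_{\mathsf H}-L_* .
$$

Exponential weighting ($\mathsf{EW}$) with parameter $\eta>0$ uses the strategy $\boldsymbol p_t$ given by

$$
w_{i,t}=\exp\Big(-\eta\sum_{s<t}\ell_{i,s}\Big),\qquad W_t=\sum_{i=1}^N w_{i,t},\qquad p_{i,t}=\frac{w_{i,t}}{W_t}.
$$

As in the original paper, each party's local real arithmetic is taken to be exact.

## 3. Privacy in Online Prediction

### 3.1. Private Information Model

The requirement is that the learner learn only its own predictions and that the experts learn nothing. Parties communicate over private channels and are *semi-honest*: they obey the protocol but may analyze what they see. A party's *view* consists of its inputs, its coins and the messages it receives. We use the usual simulation form of the requirement (Goldreich, 2004).

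**Definition 1.** *In the ideal execution, a trusted party receives all inputs and hands out the prescribed outputs. A protocol is secure against a set $C$ of parties if an efficient simulator, given only the public data and the inputs and outputs of $C$, produces a view such that*

$$
(\text{simulated view},\ \text{ideal outputs})\quad\text{and}\quad(\text{real view of }C,\ \text{real outputs})
$$

*are computationally indistinguishable. It is secure in the private information model if it is secure against each single party.*

The pairs include the learner's outputs even when $C$ consists of experts. The definition therefore protects the learner as well.

### 3.2. Our Approach

Expert $i$ can compute $w_{i,t}$ alone, so only the draw of an expert needs interaction. In the roulette terminology, the experts are *dealers* and the learner is the *player*. Dealer $i$ holds a weight $m_i$ and a label $y_i$. The player should receive $y_i$ with probability about $p_i=m_i/W$, where $W=\sum_j m_j$.

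If $W$ were known, dealer $i$ could take about $\lambda m_i$ of the $M$ places on a wheel, with $\lambda=M/W$. Since $W$ is secret, the dealers run through a range of scales $\lambda$, from large to small. Entries made while the scale is too large are pushed off the wheel by later ones.

## 4. Cryptographic Tools

We use a public-key cryptosystem whose plaintexts include $\{0\}\cup\mathcal Y$ and which has two properties.

**Semantic security.** No efficient algorithm holding the public key can distinguish an oracle that encrypts the plaintexts submitted to it from an oracle that always encrypts $0$.

**Refreshing.** With the public key, any encryption of $x$ can be turned into an independent, freshly distributed encryption of $x$.

The additively homomorphic cryptosystem assumed by Sakuma and Arai, for example that of Paillier (1999), has both properties. To refresh a ciphertext, multiply it by a new encryption of $0$.

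## 5. Online Prediction in the Private Information Model

### 5.1. Single-Spin Roulette

The protocol is given in Figure 1. The *wheel* is a list of $M$ ciphertexts which the dealers pass around in cyclic order. A *ticket* of dealer $i$ is an entry inserted by that dealer, and it encrypts $y_i$.

> **Single-spin roulette**
>
> - Public input: $\rho>1$, $\beta\in(0,1]$ and the public key. Put $M=\lceil N/(\rho-1)\rceil$ and $K=\lceil\log_\rho(M/\beta)\rceil$.
> - Input of dealer $i$: $m_i\in[\beta,1]$ and $y_i\in\mathcal Y$. Put $n_i(k)=\lfloor\rho^k m_i\rfloor$.
> - Input of the player: the secret key.
>
> Dealer 1 starts with a wheel of $M$ encryptions of $0$. Every ciphertext is refreshed before it is sent.
>
> 1. **Fill.** For $k=K,K-1,\dots,0$, the wheel makes one pass through the dealers. Dealer $i$ puts $n_i(k)-n_i(k-1)$ tickets at the front and keeps only the first $M$ entries.
> 2. **Spin.** The wheel makes one more pass, in which dealer $i$ rotates it by a uniformly random $r_i\in\mathbb Z_M$.
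> 3. **Read.** Dealer $N$ sends the first entry to the player, who outputs its decryption $\hat y$.

*Figure 1.* Single-spin roulette. A dealer need not create more than $M$ tickets in one turn.

**Lemma 1.** *After Step 1, every entry is a ticket. The fraction $q_i$ belonging to dealer $i$ is determined by the weights and satisfies $q_i\le\rho^2p_i$. The output is $y_j$ with $j$ drawn from $\boldsymbol q$.*

*Proof.* Since $n_i(-1)=0$, the last passes $k,\dots,0$ together insert exactly $n_i(k)$ tickets of dealer $i$. Take the least $k$ with $\sum_j n_j(k)\ge M$. Then $0\le k\le K$, because $\rho^K\beta\ge M$. These passes push out every older entry, so only tickets remain, and

$$
Mq_i\le n_i(k)\le\rho^kWp_i .
$$

By the minimality of $k$,

$$
\rho^{k-1}W\le\sum_j n_j(k-1)+N<M+N\le\rho M .
$$

Hence $q_i\le\rho^2p_i$. The positions of the tickets after Step 1 depend only on the weights, and Step 2 brings a uniformly random entry to the front. □

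**Lemma 2.** *Let the prescribed output be $y_j$ for the player, with $j$ drawn from $\boldsymbol q$, and nothing for the dealers. Any polynomial number of plays is secure against the player and against every proper subset $C$ of the dealers.*

*Proof.* In each play, the player receives only a fresh encryption of its output. Its simulator generates the keys and encrypts that output.

The simulator for $C$ generates a public key and runs the members of $C$ on their inputs. Whenever they expect the wheel from a dealer outside $C$, it gives them $M$ fresh encryptions of $0$. It can do so because the schedule of messages is public.

Consider the following efficient experiment, which has all inputs of the dealers, the public key and one of the two oracles of Section 4. It runs the members of $C$, draws the other dealers' rotations, and keeps track of the plaintexts on the wheel. It produces each message entering $C$ by submitting these plaintexts to the oracle. It records the view of $C$ and the plaintext that ends each play in the first position.

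With the true oracle, the record has the distribution of the real execution, since all messages are refreshed. With the zero oracle, the view is the simulated one and does not depend on the rotations $r_h$ of a dealer $h\notin C$. Given this view, the total rotations of the plays are therefore independent and uniform, so the recorded outputs are the ideal ones. By semantic security, the two records are indistinguishable. □

The simulators and the experiment proceed play by play. The proof therefore also applies when inputs are chosen efficiently in response to earlier plays.

### 5.2. Secure Exponential Weighting

Our secure exponential weighting, $\mathsf{SEW}$, plays the roulette once at each time $t$, with

$$
m_i=w_{i,t},\qquad y_i=y_{i,t},\qquad \beta=e^{-\eta T},\qquad \rho=\sqrt{1+\eta^2/6}.
$$

Its strategy $\boldsymbol q_t$ is the vector of Lemma 1.

**Theorem 1.** *$\mathsf{SEW}$ is secure in the private information model. It is also secure against any coalition of at most $N-1$ experts.*

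*Proof.* The weights are updated locally, so the whole interaction consists of $T$ plays of the roulette. Lemma 2 applies. □

The next theorem also covers the strategy analyzed by Sakuma and Arai. In their analysis, independent trials are repeated until one succeeds, and a trial selects dealer $i$ with probability $m_i/N$ plus a false-match term that does not depend on $i$. Normalizing these probabilities gives a strategy of the form $(1-\gamma)p_{i,t}+\gamma/N$. We call the learner with this strategy $\mathsf{Mix}_\gamma$.

**Theorem 2.** *Let $\eta>0$ and $\gamma\in[0,1]$, and let $\mathsf H$ be $\mathsf{SEW}$ or $\mathsf{Mix}_\gamma$. For every sequence of losses,*

$$
R_{\mathsf H}\le\frac{1-\gamma}{\eta}\ln N+\frac\eta2L_{\mathsf H}+\frac\gamma N\sum_{i=1}^N L_i. \tag{1}
$$

*In particular, for $\eta=\sqrt{2\ln N/T}$,*

$$
R_{\mathsf{SEW}}\le\sqrt{2T\ln N},\qquad\text{and}\qquad R_{\mathsf{Mix}_\gamma}\le\sqrt{2T\ln N}+1\ \text{ if }\gamma\le1/T .
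$$

The full proof is in the Appendix. Inequality (1) is that of the original Theorem 2. The algorithm $\mathsf{SEW}$ has no parameter $\gamma$ and satisfies (1) for all $\gamma$ at once.

## 6. Discussion

**Why the roulette was replaced.** In each round of the original protocol (Sakuma & Arai, 2010, Fig. 2), the player encrypts a random index in $\{1,\dots,N\}$. Dealer $i$ makes a uniform guess at it with probability $m_i$, and otherwise enters the dummy value $Y+1$. The player decrypts $y_i$ from each dealer who matches, and a random residue modulo a large number $Q$ from each of the others. It outputs one of the labels found, chosen uniformly, or starts another round if there is none.

Take $N=Y=2$, distinct labels and weights $(1,m)$. The dealers match independently with probabilities $1/2$ and $m/2$. Up to errors of $O(1/Q)$:

- A second round occurs with probability $(2-m)/4$. Dealer 1 sees this and gains information about the private weight $m$.
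- With probability $m/4$, the player reads both labels in the first round.
- For $m=1/2$, the output is $y_1$ with probability $7/10$, whereas their Lemma 2 gives $2/3$.

The printed protocol is thus not private, and $\mathsf{Mix}_\gamma$ describes its intended behavior and not its exact behavior. Our proofs use none of that paper's lemmas.

**Cost and accuracy.** One prediction takes at most $N(K+2)$ messages of at most $M$ ciphertexts each. For $\eta=\sqrt{2\ln N/T}\le1$, this is $O(N^2T^{5/2})$ ciphertexts in the worst case. Rejection sampling is much cheaper while the weights are large. However, it needs on the order of $N/W_t$ rounds, which can be exponential in $\eta T$ unless the weights are rescaled by a separate secure computation.

Like the original homomorphic scheme, ours computes a perturbation of exponential weighting, and Theorem 1 refers to that perturbed algorithm. By Lemma 1, $\boldsymbol q_t$ is within $\rho^2-1$ of $\boldsymbol p_t$ in total variation. Both theorems remain true for any smaller $\rho>1$, at a cost polynomial in $1/(\rho-1)$. We do not obtain an exponentially small sampling error, and neither theorem needs one.

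## 7. Conclusion

Private prediction with regret $\sqrt{2T\ln N}$ requires only ciphertexts that can be refreshed. A deterministic filling of the wheel overweights no expert by more than a factor $1+\eta^2/6$, which the usual potential argument absorbs. It remains to find an equally simple roulette with less communication.

## Appendix: Proof of Theorem 2

Put $\Phi=\eta^{-1}\ln(N/W_{T+1})$. The sum $W_{T+1}=\sum_i e^{-\eta L_i}$ is at least $e^{-\eta L_*}$, and by convexity it is at least $Ne^{-\eta\bar L}$. Hence

$$
\Phi\le L_*+\frac{\ln N}{\eta}\qquad\text{and}\qquad\Phi\le\bar L. \tag{2}
$$

For $x\in[0,1]$ we have $e^{-\eta x}\le1-(1-e^{-\eta})x$. With $\ln z\le z-1$, this gives

$$
\ln\frac{W_{t+1}}{W_t}=\ln\sum_i p_{i,t}e^{-\eta\ell_{i,t}}\le-(1-e^{-\eta})\sum_i p_{i,t}\ell_{i,t}.
$$

Summing over $t$, with $W_1=N$, yields $(1-e^{-\eta})L_{\mathsf{EW}}\le\eta\Phi$. By Taylor's theorem,

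$$
1-e^{-\eta}\ge\eta-\frac{\eta^2}2+\frac{\eta^3}6-\frac{\eta^4}{24}\ge\eta\Big(1-\frac\eta2\Big)\Big(1+\frac{\eta^2}6\Big).
$$

Therefore

$$
\Big(1-\frac\eta2\Big)L\le\Phi\qquad\text{whenever}\qquad 0\le L\le\Big(1+\frac{\eta^2}6\Big)L_{\mathsf{EW}}. \tag{3}
$$

This applies to $L=L_{\mathsf{EW}}$ and, by Lemma 1, to $L=L_{\mathsf{SEW}}$. It follows that both learners in the theorem satisfy

$$
\Big(1-\frac\eta2\Big)L_{\mathsf H}\le(1-\gamma)\Phi+\gamma\bar L .
$$

For $\mathsf{SEW}$, combine (3) with $\Phi\le\bar L$. For $\mathsf{Mix}_\gamma$, combine (3) with the identity $L_{\mathsf{Mix}_\gamma}=(1-\gamma)L_{\mathsf{EW}}+\gamma\bar L$. The first bound in (2), together with $(1-\gamma)L_*\le L_*$, now gives (1).

Finally, let $\eta=\sqrt{2\ln N/T}$. Since $L_{\mathsf H}\le T$ and $\bar L\le T$, the right side of (1) is at most

$$
\frac{\ln N}{\eta}+\frac{\eta T}2+\gamma T=\sqrt{2T\ln N}+\gamma T .
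$$

Take $\gamma=0$ for $\mathsf{SEW}$, and use $\gamma\le1/T$ for $\mathsf{Mix}_\gamma$. □

**Remark 1.** Like the original theorem, (1) treats $\gamma$ as constant in time. Mixing with varying coefficients $\gamma_t\le1/T$ adds at most $\sum_t\gamma_t\le1$ to the loss of $\mathsf{EW}=\mathsf{Mix}_0$, so the bound $\sqrt{2T\ln N}+1$ still holds.
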